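# The communication complexity of the trust region subproblem in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Two players each hold a quadratic function of $n$ variables whose Hessian and linear term have norm at most one. Using shared randomness, they want a point that minimizes the sum over the unit ball, or over a spherical shell, up to additive error $\varepsilon$. For $n^{-1/5}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant, we prove that $\Theta(n\varepsilon^{-1/2}\log n)$ bits of communication are necessary and sufficient. For a convex sum over the ball the answer is $\Theta(n\varepsilon^{-1/2})$. For unconstrained minimization to relative error $\delta$, with Hessian at least $I/\kappa$ and linear term of norm at least $1/n$, it is $\Theta(n\sqrt\kappa\log(1/\delta))$, provided $1/\varepsilon_0\le\kappa\le n^{1/5}$ and $1/n\le\delta\le1/2$. The lower bounds allow any number of rounds and arbitrary local computation.

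**Keywords** Trust region subproblem · Communication complexity · Lower bounds · Accelerated gradient method · Martingales

## 1 Introduction

We study the two-sided trust region subproblem

$$\text{(TTRS)}\quad \min\ f(x)=\tfrac12x^TAx+b^Tx\quad\text{s.t.}\quad \alpha\le x^Tx\le1,$$

where $A\in\mathbb R^{n\times n}$ is symmetric and $\alpha\in[0,1]$. The case $\alpha=0$ is the trust region subproblem (TRS). Following Hazan and Koren [14], Wang and Xia [25] gave a linear-time scheme that solves (TTRS) up to additive error $\varepsilon$. For $\|A\|=O(1)$ it spends $O(\varepsilon^{-1/2}\log n)$ matrix–vector products on an eigenvector that convexifies the problem, and $O(\varepsilon^{-1/2})$ more on Nesterov's method [17].

Lower bounds with this square-root dependence are known when the matrix is accessible only through products [3,4,9,18,19]. They do not tell us whether the square root belongs to the problem or to the oracle. Communication complexity removes the oracle. Let

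$$A=A_1+A_2,\qquad b=b_1+b_2,\qquad \|A_i\|\le1,\quad |b_i|\le1,$$

and let player $i$ know the symmetric matrix $A_i$ and the vector $b_i$ completely. The players share random coins and exchange bits. The coins and the earlier bits determine who speaks next, and a bit may be any measurable function of what the speaker knows. At the end one player outputs a point $\widetilde x$, which must be correct with probability at least $2/3$ on every admissible input. The cost is the worst-case number of bits.

In this paper we determine the least cost, up to absolute constants, for the following three problems. Here $f^*$ is the optimal value.

| Problem | Required output | Bits |
|---|---|---|
| (a) (TTRS), for any given $\alpha$ | feasible, $f(\widetilde x)\le f^*+\varepsilon$ | $\Theta(n\varepsilon^{-1/2}\log n)$ |
| (b) (TRS) with $A\succeq0$ | feasible, $f(\widetilde x)\le f^*+\varepsilon$ | $\Theta(n\varepsilon^{-1/2})$ |
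| (c) $\min_{\mathbb R^n}f$ with $A\succeq I/\kappa$, $\lvert b\rvert\ge1/n$ | $f(\widetilde x)-f^*\le\delta\,(f(0)-f^*)$ | $\Theta(n\sqrt\kappa\log(1/\delta))$ |

The results hold, for a small absolute constant $\varepsilon_0$, in the range

$$n^{-1/5}\le\varepsilon\le\varepsilon_0,\qquad 1/\varepsilon_0\le\kappa\le n^{1/5},\qquad 1/n\le\delta\le1/2. \tag{1}$$

Thus the iteration counts of [25], multiplied by $n$, are the true bit costs.

The model goes back to Tsitsiklis and Luo [22], who obtained a lower bound of order $n\log(1/\varepsilon)$ by counting possible minimizers. Alistarh and Korhonen [1] extended it to randomized protocols with many machines, and left the dependence on $\kappa$ open. Arjevani and Shamir [2] proved that order $\sqrt\kappa$ rounds are needed when the iterates stay in prescribed linear spans. Bounds of order $n^2$ are known for one-way protocols [6], and for exact solutions or multiplicative errors with unrestricted conditioning [12,24]. For unrestricted two-player protocols in the range (1), we know of no earlier lower bound that exceeds $n$ by more than logarithmic factors.

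The lower bounds are our main contribution. We hide a point near two random subspaces of dimension about $(1-\gamma)n/2$, with $\gamma$ of order $\sqrt\varepsilon$. Two vectors measure what each player has revealed about this point, and they nearly satisfy a pair of linear equations. These equations let the vectors grow only by a factor $1+O(\gamma)$ before the coefficient matrices move by a constant. Each such move costs $\Omega(n)$ bits on average, however the bits are divided into rounds.

Several ingredients come from earlier work. Random subspaces of half dimension are the hard instances in [6]. Protocols are analyzed through martingales of conditional means in [13]. Our two vectors are Föllmer drifts [11], we choose a noise level by averaging in the spirit of [10], and the resulting equations resemble those of Thouless, Anderson and Palmer [20].

Section 2 derives the linear equations and the growth bound. Section 3 proves the lower bounds. Section 4 gives matching protocols and states the main theorem. Section 5 lists what remains open.

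## 2 Hidden linear equations

In this section we construct random instances with a hidden point and bound the speed at which a protocol can learn it.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|W\|_{L^2}=(\mathbb E|W|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line. An object is *public* if it is a function of the transcript and the coins.

Let $n^{-1/10}\le\gamma\le\gamma_0$ for a small constant $\gamma_0$. In particular, $n$ is large. Let $0<h\le1/10$ and put

$$k=\lfloor(1-\gamma)n/2\rfloor,\qquad \Lambda=\frac{n-k}{k}\in[1,1+3\gamma],\qquad a=e^{-h}.$$

Let $Z$ be a Brownian motion in $\mathbb R^n$ with $Z_s\sim N(0,sI/n)$, and set $Y_1=Z_a$, $Y_2=Z_{1/a}$. Player $i$ sees only a $k$-dimensional affine subspace $L_i$ through $Y_i$. Given $Z$, the two subspaces are independent and are drawn in one of two ways.

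- *Linear model:* $L_i$ is uniform among the linear subspaces containing $Y_i$.
- *Affine model:* $L_i-Y_i$ is a uniform linear subspace.

Let $P_i$ be the orthogonal projection onto $L_i-Y_i$, and define

$$\varphi(x)=\operatorname{dist}(x,L_1)^2+\operatorname{dist}(x,L_2)^2 .$$

**Lemma 1** *Fix $s\in[a,1/a]$. With probability at least $0.99$, the points $Y_1,Y_2,Z_s$ have norms in $[1/2,2]$ and mutual distances at most $2\sqrt h$, and the following holds. In the linear model,*

$$\operatorname{dist}(x,\mathbb RZ_s)\le C\gamma^{-1}\big(\sqrt{\varphi(x)}+\sqrt h\big)\quad\text{for all }|x|\le1 .$$

*In the affine model, $2I-P_1-P_2\succeq\gamma^2I/288$ and*

$$|x-Z_s|\le C\gamma^{-1}\big(\sqrt{\varphi(x)}+\sqrt h\big)\quad\text{for all }x .$$

*Proof* The claims on norms and distances follow from concentration of $\chi^2_n$.

Let $Q_i$ be the projection onto $Y_i^\perp$ in the linear model, and let $Q_i=I$ in the affine model. We may take $L_i-Y_i=\ker(G_iQ_i)$, where $G_1,G_2$ are independent standard Gaussian $(n-k)\times n$ matrices. Stack them into a matrix with $m=2(n-k)\ge(1+\gamma)n$ rows. Its singular values lie in $[\sqrt m-\sqrt n-u,\sqrt m+\sqrt n+u]$ with probability at least $1-2e^{-u^2/2}$ [7, Theorem II.13]. For $u=0.15\gamma\sqrt n$ this interval lies in $[\gamma\sqrt n/4,3\sqrt n]$. Since $G_ix=G_iQ_i(I-P_i)x+G_i(I-Q_i)x$, we get

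$$\frac\gamma{12}|x|\le\sum_{i=1}^2\big(|(I-P_i)x|+|(I-Q_i)x|\big)\quad\text{for all }x. \tag{2}$$

In the affine model, (2) gives the matrix inequality, and (2) applied to $x-Z_s$ gives the distance bound. In the linear model, apply (2) to the component $x'$ of $x$ orthogonal to $Z_s$. It satisfies $|(I-P_i)x'|\le\operatorname{dist}(x,L_i)+4\sqrt h$ and $|(I-Q_i)x'|=|(Y_i-Z_s)^Tx'|/|Y_i|\le4\sqrt h$. $\square$

For the rest of the section, fix a deterministic protocol with exactly $T$ bits, where $n\le T\le n^2$. Let $\Pi_t$ denote its first $t$ bits, and let $\Pi=\Pi_T$. We use three facts.

**(F1)** For $s\in[a,1/a]$, the past $(L_1,(Z_u)_{u\le s})$ and the future $(L_2,(Z_u)_{u\ge s})$ are independent given $(Z_s,\Pi_t)$. A bit of player 2 leaves the conditional law of the past unchanged, and a bit of player 1 leaves that of the future unchanged. Indeed, past and future are independent given $Z_s$. Each value of $\Pi_t$ describes an event $\{L_1\in S_1\}\cap\{L_2\in S_2\}$, and a bit of player $i$ changes only $S_i$.

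**(F2)** Given $L_1,L_2$ and the path outside an open subinterval of $[a,1/a]$, the path on that subinterval is a Brownian bridge.

**(F3)** With $\widetilde Z_s=sZ_{1/s}$, the triple $(\widetilde Z,aL_2,a^{-1}L_1)$ has the same law as $(Z,L_1,L_2)$. So time inversion exchanges the players.

Put $X_i=a(\frac nkP_i-I)$, so that $\|X_i\|\le\Lambda\le2$. For $a<s<1/a$ define

$$p(s)=\mathbb E\Big[\frac{sZ_a-aZ_s}{s-a}\,\Big|\,Z_s,\Pi\Big],\qquad q(s)=\mathbb E\Big[\frac{Z_{1/a}-Z_s}{1/a-s}\,\Big|\,Z_s,\Pi\Big], \tag{3}$$

$$\mu(s)=\mathbb E[X_1\mid Z_s,\Pi],\qquad \nu(s)=\mathbb E[X_2\mid Z_s,\Pi]. \tag{4}$$

The symmetry (F3) replaces $s$ by $1/s$ and exchanges $(p,\mu)$ with $(q,\nu)$.

**Lemma 2** *For every $s$, $\ \mathbb E\|\mu(s)\|_F^2+\mathbb E\|\nu(s)\|_F^2\le CT/n$.*

*Proof* Condition on the whole path $Z$, and let $\overline X=\mathbb E[X_1\mid Z]$. In the affine model $\overline X=0$. In the linear model $\overline X$ has the eigenvalue $a\Lambda$ on $Y_1$ and $-a\Lambda/(n-1)$ on $Y_1^\perp$. Thus $\|\overline X\|_F\le C$.

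The matrix $X_1$ is a fixed matrix conjugated by a Haar element of $SO(m)$, with $m=n$ or $n-1$. An $\ell$-Lipschitz function on $SO(m)$ with the Frobenius metric exceeds its mean by $u$ with probability at most $\exp(-(m-2)u^2/(24\ell^2))$ [16, Theorem 5.17]. Hence, for $\|B\|_F=1$,

$$\mathbb P\big(|\langle B,X_1-\overline X\rangle|>u\mid Z\big)\le2e^{-cnu^2}.$$

Given any event of probability $\pi$, the mean of such a variable has square at most $C\log(2/\pi)/n$. Apply this to each value of $\Pi$, with $B$ parallel to the corresponding conditional mean of $X_1-\overline X$. Since $\Pi$ has entropy at most $T$ bits, we obtain $\mathbb E\|\mathbb E[X_1\mid Z,\Pi]-\overline X\|_F^2\le CT/n$. Jensen's inequality, the assumption $T\ge n$ and (F3) finish the proof. $\square$

Let $\chi=0$ in the linear model and $\chi=1$ in the affine model. For a large constant $C_0$, put

$$\eta^2=C_0\Big(\chi+\frac{\sqrt T}{nh}\Big). \tag{5}$$

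**Lemma 3** *There are times $s'<s$ in $(a,1/a)$, with $\Delta=s-s'\le h/4$, for which the following holds. Write $d=(Z_s-Z_{s'})/\Delta$, and let $p,q,\mu,\nu$ be evaluated at $s$. Then*

$$\|p-\mu q\|_{L^2}^2+\|q-\nu p\|_{L^2}^2\le\eta^2, \tag{6}$$

$$Z_s=p+s\,\mathbb E[d\mid Z_s,\Pi], \tag{7}$$

*and every function $y$ of $(Z_{s'},\Pi)$ with $|y|\le1$ satisfies*

$$\|y^T(d-q)\|_{L^2}\le\eta. \tag{8}$$

*Proof* *Step 1: the drift.* Let $\mathcal G_s$ be generated by $\Pi$ and $(Z_u)_{u\le s}$. By (F1), conditioning on $\mathcal G_s$ in the definition of $q(s)$ gives the same vector. By (F2) on $(s,1/a)$, for $s<u<1/a$ both $q(u)$ and $(Z_u-Z_s)/(u-s)$ have conditional mean $q(s)$ given $\mathcal G_s$.

Therefore $q(s)$ and $\beta_s=Z_s-\int_a^sq(u)\,du$ are $\mathcal G_s$-martingales. The martingale $\beta$ is continuous and has the same quadratic covariation $I\,ds/n$ as $Z$. For any $s'<s$,

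$$d-q(s)=\frac1\Delta\int_{s'}^s(q(u)-q(s))\,du+\frac{\beta_s-\beta_{s'}}\Delta .$$

By the Itô isometry, every matrix $M$ that is a function of $(Z_{s'},\Pi)$ and has $\|M\|\le2$ satisfies

$$\|M(d-q(s))\|_{L^2}\le2\|q(s)-q(s')\|_{L^2}+\Big(\frac{\mathbb E\|M\|_F^2}{n\Delta}\Big)^{1/2}. \tag{9}$$

*Step 2: the choice of $s$.* Let $J=\lceil4n/\sqrt T\rceil$ and $s_j=e^{jh/(2J)}$ for $|j|\le J$. By (3), $\mathbb E|q(s_J)|^2\le1/(e^h-e^{h/2})\le2/h$. So the squared $L^2$ norms of the increments of $q$ along this grid sum to at most $2/h$. By (F3) the same holds for $p$. Hence some $j$ with $|j|<J$ satisfies

$$\|q(s_j)-q(s_{j-1})\|_{L^2}^2+\|p(s_j)-p(s_{j+1})\|_{L^2}^2\le\frac4{hJ}. \tag{10}$$

Take $s=s_j$ and $s'=s_{j-1}$. Then $h/(4J)\le\Delta\le h/J\le h/4$. If $M$ in (9) also satisfies $\mathbb E\|M\|_F^2\le CT/n$, then

$$\|M(d-q)\|_{L^2}^2\le C\Big(\frac1{hJ}+\frac{TJ}{n^2h}\Big)\le C\frac{\sqrt T}{nh}. \tag{11}$$

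Taking $M=y^T$ proves (8).

Next let $D=(Z_s-Z_a)/(s-a)$. By (F2) on $(a,s)$,

$$\mathbb E[d\mid L_1,L_2,Z_a,Z_s]=D. \tag{12}$$

The vector averaged in the definition of $p$ equals $Z_s-sD=Z_a-aD$. This proves (7).

*Step 3: integration by parts.* Given $(L_1,Z_s)$, the point $Z_a$ has a density on $L_1$ proportional to

$$|z|^{(1-\chi)(n-k)}\exp\Big(-\frac{n|z|^2}{2a}-\frac{n|Z_s-z|^2}{2(s-a)}\Big).$$

The power of $|z|$ appears in the linear model because $|Z_a|$ is independent of $L_1$, while the direction of $Z_a$ is uniform in $L_1$. Conditioning also on $L_2$ does not change this density.

The gradient of the log-density along $L_1$ has mean zero. Multiplying this identity by $a/k$ shows that

$$\frac{an}kP_1D\qquad\text{and}\qquad\frac nkP_1Z_a-(1-\chi)\,a\Lambda\frac{Z_a}{|Z_a|^2}$$

have the same mean given $(L_1,L_2,Z_s)$. Since $Z_a-aD-X_1D=Z_a-\frac{an}kP_1D$, it follows that

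$$p=\mathbb E[X_1D+\rho\mid Z_s,\Pi],$$

where $\rho=\Lambda(a|Z_a|^{-2}-1)Z_a$ in the linear model and $\rho=(I-\frac nkP_1)Z_a$ in the affine model. In the first case $\mathbb E|\rho|^2=2a\Lambda^2/(n-2)$. In the second, $\mathbb E|\rho|^2\le\Lambda^2$.

By (12) we may replace $D$ by $d$ in this formula. By (F1) at time $s'$ we have $\mathbb E[X_1\mid Z_{s'},Z_s,\Pi]=\mu(s')$, and hence $\mathbb E[\mu(s')\mid Z_s,\Pi]=\mu$. Therefore

$$p-\mu q=\mathbb E[\mu(s')(d-q)+\rho\mid Z_s,\Pi].$$

Lemma 2 and (11) now bound the first term of (6) by $\eta^2/2$. The second term is bounded in the same way after time inversion, using the second term of (10). $\square$

The next lemma is the core of the argument. It does not involve the number of rounds.

**Lemma 4** *With probability at least $0.9$,*

$$|p|+|q|\le K:=C\gamma^{-1}\eta\,e^{C\gamma T/n}.$$

*Proof* Keep $s$ fixed, and let $\mathcal F_t$ be generated by $(Z_s,\Pi_t)$. Let $p_t,q_t,\mu_t,\nu_t$ be given by (3) and (4) with $\Pi_t$ in place of $\Pi$. These are $\mathcal F_t$-martingales, and $p_0=q_0=0$. Put

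$$z_t=\begin{pmatrix}p_t\\q_t\end{pmatrix},\qquad X=\begin{pmatrix}0&X_1\\X_2&0\end{pmatrix},\qquad M_t=\begin{pmatrix}0&\mu_t\\\nu_t&0\end{pmatrix},\qquad e_t=z_t-M_tz_t .$$

If player 2 sends bit $t$, then $p_t=p_{t-1}$ and $\mu_t=\mu_{t-1}$ by (F1). In that case

$$e_t-e_{t-1}=\begin{pmatrix}-\mu_{t-1}(q_t-q_{t-1})\\ q_t-q_{t-1}-(\nu_t-\nu_{t-1})p_{t-1}\end{pmatrix},$$

and the case of player 1 is symmetric. Hence $e_t$ is a martingale, and

$$|M_{t-1}(z_t-z_{t-1})|\le|e_t-e_{t-1}|. \tag{13}$$

By (6), $\|e_\tau\|_{L^2}\le\eta$ for every stopping time $\tau\le T$. Define $\Phi(\tau)=\mathbb E|z_\tau|^2+\eta^2/\gamma^2$. Since $M_\tau=\mathbb E[X\mid\mathcal F_\tau]$ and $\|X\|^2\le1+7\gamma$, we have

$$\mathbb E|z_\tau-Xz_\tau|^2\le7\gamma\,\mathbb E|z_\tau|^2+2\,\mathbb E\,z_\tau^Te_\tau\le8\gamma\,\Phi(\tau). \tag{14}$$

Let $\tau_0=0$. Let $\tau_{j+1}$ be the first $t>\tau_j$ with $\|M_t-M_{\tau_j}\|>1/16$, or $T$ if there is none. Fix $j$ and write $\sigma=\tau_j$, $\tau=\tau_{j+1}$ and $w=z_\tau-z_\sigma$. Then $\Phi(\tau)=\Phi(\sigma)+\mathbb E|w|^2$.

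Jensen's inequality, and (14) at both stopping times, give

$$\|w-M_\tau w\|_{L^2}\le\|w-Xw\|_{L^2}\le2\sqrt{8\gamma\Phi(\tau)}. \tag{15}$$

On the other hand,

$$M_\sigma w=\sum_{\sigma<t\le\tau}M_{t-1}(z_t-z_{t-1})-\sum_{\sigma<t\le\tau}(M_{t-1}-M_\sigma)(z_t-z_{t-1}).$$

Both sums are martingale transforms. By (13) and the definition of $\tau$,

$$\|M_\sigma w\|_{L^2}\le\eta+\tfrac1{16}\|w\|_{L^2}. \tag{16}$$

Let $N=M_\tau-M_\sigma$. Bit $\tau$ changes only one block of $M_t$. So one off-diagonal block of $N$ has norm at most $1/16$, and the other has norm at most $4$. Hence $\|N^2\|\le1/4$, and $(I-N)^{-1}=(I+N)(I-N^2)^{-1}$ has norm at most $7$. Since $(I-N)w=(w-M_\tau w)+M_\sigma w$, inequalities (15) and (16) give

$$\|w\|_{L^2}\le14\sqrt{8\gamma\Phi(\tau)}+7\eta+\tfrac7{16}\|w\|_{L^2}.$$

As $\eta^2\le\gamma^2\Phi(\tau)$, this yields $\mathbb E|w|^2\le C\gamma\Phi(\tau)$. For small $\gamma_0$ we conclude that $\Phi(\tau)\le e^{C\gamma}\Phi(\sigma)$, and so

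$$\mathbb E|z_{\tau_j}|^2\le e^{C\gamma j}\eta^2/\gamma^2. \tag{17}$$

If $\tau_j<T$, each of the first $j$ increments $M_{\tau_{i+1}}-M_{\tau_i}$ has Frobenius norm greater than $1/16$. These increments are orthogonal in $L^2$, so Lemma 2 gives

$$j\,\mathbb P(\tau_j<T)\le256\,\mathbb E\|M_T\|_F^2\le CT/n .$$

Choose $j=O(T/n)$ so that $\mathbb P(\tau_j<T)\le1/20$, and apply Markov's inequality to (17). $\square$

## 3 Lower bounds

In this section we show that a successful protocol makes $|p|+|q|$ large, and then deduce the lower bounds for (a), (b) and (c).

**Theorem 1** *There is a constant $c_0\in(0,1]$ with the following property. For $n^{-1/10}\le\gamma\le\gamma_0$, a protocol needs $\Omega(n\gamma^{-1}\log n)$ bits to perform either of the following tasks with probability at least $0.6$ over the instance and the coins.*

(i) *In the linear model with $h=c_0\gamma^2$, one player outputs $x$ with $0.9\le|x|\le1$ and $\varphi(x)\le20h$.*

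(ii) *In the affine model with $h=1/n$, the players produce a public $x$ with $\varphi(x)\le20h$.*

*Proof* Fix the coins by averaging. In case (i), let the player also announce the point $\widehat x$ nearest to $x$ in a $0.1$-net of the unit ball. This adds $O(n)$ bits, which does not affect the claim. Let $T$ be the resulting length. We may assume $n\le T\le n\gamma^{-1}\log n$. Take $s$ and $K$ from Lemmas 3 and 4, and note that $K\ge\eta$.

(i) Choose $c_0$ so that Lemma 1 gives $\operatorname{dist}(x,\mathbb RZ_s)\le0.1$ for a correct output. Then $|\widehat x^TZ_s|\ge1/3$ with probability at least $0.59$. By (7),

$$\widehat x^TZ_s=\widehat x^T(p+sq)+s\,\mathbb E[\widehat x^T(d-q)\mid Z_s,\Pi].$$

By Lemma 4 and (8), the right side has absolute value at most $CK$ with probability at least $0.8$. Hence $K\ge c$.

(ii) By Lemma 1, $|x-Z_s|\le r:=C\sqrt h/\gamma$ with probability at least $0.59$. Note that $\Delta\le r^2/4$ and $K\ge1$. We claim that $rK\ge c$, and may assume $rK\le1$. The event

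$$F=\{|x-Z_s|\le r,\ |p|+|q|\le K,\ |Z_s|\le2\}$$

is determined by $(Z_s,\Pi)$ and has probability at least $1/3$. Put $y=Z_{s'}-x$ and $V=\Delta|d|^2$. Then $nV$ has the $\chi^2_n$ distribution, so $\mathbb E[1_FV]\ge1/3-\sqrt{2/n}$. We also have the identity

$$V=(Z_s-x)^T(d-q)+\Delta\,d^Tq-y^T(d-q).$$

We bound the expectation of each term on $F$.

- By (7), $|\mathbb E[d-q\mid Z_s,\Pi]|\le CK$ on $F$. So the first term contributes at most $CrK$.
- The second term contributes at most $\sqrt\Delta\,K\le rK$.
- By (8), applied to $y\,1_{\{|y|\le2r\}}/(2r)$, the third term contributes at most $2r\eta\le2rK$ on $\{|y|\le2r\}$.
- On $F\cap\{|y|>2r\}$ we have $\Delta|d|>r$. This implies $V>4$, $|y|\le2\Delta|d|$ and $|d|>4/r\ge|q|$. There the third term is at most $4V\le4(V-1)^2$ in absolute value, so it contributes at most $8/n$.

Together these bounds prove the claim.

In both cases, substituting (5) into the definition of $K$ gives

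$$e^{C\gamma T/n}\ge\frac{c\gamma^4n}{\sqrt T}\ge\frac{c\gamma^{9/2}\sqrt n}{\sqrt{\log n}}\ge\frac{c\,n^{1/20}}{\sqrt{\log n}} .$$

Taking logarithms completes the proof. $\square$

**Theorem 2** *In the range (1), problems (a), (b) and (c) require*

$$\Omega(n\varepsilon^{-1/2}\log n),\qquad\Omega(n\varepsilon^{-1/2}),\qquad\Omega(n\sqrt\kappa\log(1/\delta))$$

*bits, respectively. This holds for (a) even if $b_1=b_2=0$, and for (b) and (c) even if $A_1,A_2$ are orthogonal projections.*

*Proof* For (a), use the linear model with $h=\varepsilon$ and $\gamma=\sqrt{\varepsilon/c_0}$. Let $A_i=-P_i$ and $b_i=0$, so that $f(x)=\varphi(x)/2-|x|^2$. On the event of Lemma 1, say with $s=1$, the unit vector $Y_1/|Y_1|$ has $\varphi\le16h$. So a correct output satisfies $\varphi(\widetilde x)/2+1-|\widetilde x|^2\le9h$, and Theorem 1(i) applies.

For (b) put $\gamma=50\sqrt\varepsilon$ and $\delta=1/2$. For (c) put $\gamma=50/\sqrt\kappa$. Given a $T$-bit protocol for either problem, we perform task (ii) by a trust region method. We work on the event of Lemma 1, where $\varphi(0)\le8$ and $\min\varphi\le4h$. Write $\Gamma(x)=\varphi(x)-\min\varphi$.

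The players keep a public point $x$, initially $0$. With $O(\log n)$ bits they compute a public $\overline\varphi\in[\varphi(x),\varphi(x)+n^{-10}]$, and they stop if $\overline\varphi\le20h$. Otherwise $\Gamma(x)\ge\overline\varphi/2$. They set $R=17\sqrt{\overline\varphi}/\gamma$ and run the protocol, with fresh coins, on

$$f(y)=\frac{\varphi(x+Ry)-\varphi(x)}{2R^2}.$$

Here $A_i=I-P_i$, and $b_i=(I-P_i)(x-Y_i)/R$ is known to player $i$ and has norm at most $1$. Since $A\succeq\gamma^2I/288$, the unconstrained minimizer of $f$ lies in the unit ball. Moreover, $f(0)-f^*=\Gamma(x)/(2R^2)\ge\gamma^2/1156$, which also gives $|b|\ge1/n$. So the input is admissible.

In both problems, with probability at least $2/3$ the output $\widetilde y$ satisfies $\Gamma(x+R\widetilde y)\le\delta\,\Gamma(x)$, and then $|\widetilde y|\le2$. The player announces the nearest point $y'$ of a $c\gamma\sqrt\delta$-net of the ball of radius $2$, using $O(n\log(1/(\gamma\delta)))$ bits. After a successful call,

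$$\Gamma(x+Ry')\le1.21\,\delta\,\Gamma(x)\le\sqrt\delta\,\Gamma(x).$$

The players move to $x+Ry'$ if this lowers $\overline\varphi$. Every successful call is accepted, and a failed call raises $\Gamma$ by at most $n^{-10}$.

Allow $\ell=\lceil C\log n/\log(1/\delta)\rceil$ calls. With probability at least $0.99$, either the method stops or at least half of the calls succeed. In the second case the final point has $\Gamma<h$. So task (ii) is performed, and Theorem 1 gives

$$\ell\,\Big(T+Cn\log\frac1{\gamma\delta}\Big)\ge\frac{cn\log n}\gamma .$$

For small $\gamma$ this implies $T\ge cn\gamma^{-1}\log(1/\delta)$. $\square$

## 4 Nesterov's method with short messages and complexity

In this section we carry out both phases of the scheme in [25] with $O(n)$ bits per iteration. Sending every coordinate to inverse polynomial precision would lose a factor $\log n$.

Acceleration is known to tolerate unbiased compression [15] and noise proportional to the gradient [23]. The quantizer below is a variant of the one in [8]. The search for negative curvature follows the idea of [5]. Notation in this section is independent of Sect. 2, and $\zeta=n^{-10}$.

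**Lemma 5** *Suppose player $i$ holds $u_i\in\mathbb R^n$, and let $u=u_1+u_2$. There is a random vector $\xi$ with*

$$\mathbb E\xi=0,\qquad|\xi|\le|u|/100+\zeta,\qquad\mathbb E\,\xi\xi^T\preceq(|u|/100+\zeta)^2I/n,$$

*such that, if $|u_1|,|u_2|\le n^{10}$, the players make $u+\xi$ public with $O(n)$ bits, except with probability $n^{-2}$.*

*Proof* The players exchange rounded Johnson–Lindenstrauss sketches with $O(\log n)$ rows, using $O(\log^2n)$ bits. This gives a public $r\in[|u|+\zeta,\,2|u|+2\zeta]$, except with probability $n^{-3}$. If this step fails or the norm bound is violated, we define $\xi$ with $r=|u|+\zeta$.

Let $\omega=r/(200\sqrt n)$, and let $D_1,D_2$ be public, independent and uniform on $[0,1)^n$. Player $i$ rounds $u_i/\omega+D_i$ to the nearest $m_i\in\mathbb Z^n$. Put $m=m_1+m_2$ and $\xi=\omega(m-D_1-D_2)-u$. Given $r$, this is a sum of two independent uniform vectors in $[-\omega/2,\omega/2]^n$, which proves the three properties.

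Finally, $|m|\le203\sqrt n$, so $m$ has $2^{O(n)}$ possible values. Player 1 sends a random hash of $m_1$ with $O(n)$ bits. Except with probability $2^{-n}$, player 2 identifies $m$ from it and sends $m$ back. $\square$

We use Lemma 5 fewer than $n$ times in any protocol. So we analyze the iterations as if it never failed, at a cost of $o(1)$ in probability. Let $\lambda_1$ be the smallest eigenvalue of $A$.

**Lemma 6** *For $n^{-1/4}\le\varepsilon\le1$ and large $n$, the players can find, with probability at least $0.99$ and $O(n\varepsilon^{-1/2}\log n)$ bits, a public unit vector $\widetilde v$ with $\widetilde v^TA\widetilde v\le\lambda_1+\varepsilon$.*

*Proof* We first describe a test with parameters $|\sigma|\le4$ and $\varepsilon/3\le\varepsilon'\le2$. It uses $O(n\log n/\sqrt{\varepsilon'})$ bits. If $\lambda_1\le\sigma-\varepsilon'$, then with probability at least $1/2$ it returns a unit vector with Rayleigh quotient at most $\sigma+1/n$.

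Let $B=(A-\sigma I)/50$, so that $\|B\|\le1/8$. Start from $x_0=0$ and a public uniform unit vector $w_0$. For $t<K=\lceil C\log n/\sqrt{\varepsilon'}\rceil$ put

$$y_t=x_t+w_t,\qquad g_t=By_t,\qquad w_{t+1}=w_t-\widehat g_t,\qquad x_{t+1}=x_t+w_{t+1},$$

where $\widehat g_t=g_t+\xi_t$ comes from Lemma 5. Stop early if $|y_t|>n^5$. The players then exchange rounded compressions of $A_1,A_2$ to the span $W$ of the vectors $w_t$, using $O(K^2\log n)=O(n)$ bits, and return the lowest Ritz vector. It suffices to show that $B$ is not positive semidefinite on $W$, with probability at least $1/2$.

Let $\tau$ be the first $t$ at which one of the inequalities

$$w_t^TBw_t\ge0,\qquad y_t^TBy_t\ge4|g_t|^2-12\zeta^2 \tag{18}$$

fails. The second inequality follows from $(y_t-4\widehat g_t)^TB(y_t-4\widehat g_t)\ge0$. So $B$ is not positive semidefinite on $W$ whenever step $\tau$ is executed.

Let $H_t=|w_t|^2+x_t^TBx_t$. For $t<\tau$, expansion shows that the conditional mean of $H_{t+1}-H_t$ is

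$$-w_t^TBw_t-2|g_t|^2+\mathbb E\big[\,\widehat g_t^T(I+B)\widehat g_t\mid\text{past}\,\big]\le-\tfrac12|g_t|^2+3\zeta^2 .$$

Also, (18) and $x_{t+1}=y_t-\widehat g_t$ give $x_{t+1}^TBx_{t+1}\ge-15\zeta^2$. Hence

$$\mathbb E|w_{t\wedge\tau}|^2+\tfrac12\,\mathbb E\sum_{j<t\wedge\tau}|g_j|^2\le2\qquad(t\le K). \tag{19}$$

Let $v$ be a unit vector with $Bv=-\beta v$, where $\beta=(\sigma-\lambda_1)/50\ge\varepsilon'/50$. Put $\theta=\sqrt{\beta/(1+\beta)}$, $r=(1+\theta)(1+\beta)$ and $S_t=v^T(w_t+\theta x_t)$. The iteration gives

$$S_{t+1}=rS_t-(1+\theta)v^T\xi_t .$$

So $r^{-t}S_t$ is a martingale. By Lemma 5 and (19), its change up to time $K\wedge\tau$ has second moment at most $10^{-3}/n$. Moreover, $|S_0|\ge0.2/\sqrt n$ with probability at least $0.8$. Outside an event of probability $0.3$, therefore, $\tau\ge K$ implies $|S_K|\ge0.1\,r^K/\sqrt n>30K$.

But $|S_K|\le2\sum_{t=1}^K|w_t|$, so (19) gives $\mathbb E[1_{\{\tau\ge K\}}|S_K|]\le3K$. It follows that $\mathbb P(\tau\ge K)\le0.4$. By (19) again, an early stop at a time $t\le\tau$ has probability $o(1)$. This proves the claim about the test.

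Now let $\varepsilon_j=4(3/4)^j$, and let $J$ be the first index with $\varepsilon_J\le\varepsilon$. Starting from any public unit vector, the players keep the best vector found so far. They know its Rayleigh quotient $\varrho$ up to $1/n$. At stage $j<J$ they run the test $J-j+10$ times, with $\sigma=\varrho-\varepsilon_j/3$ and $\varepsilon'=\varepsilon_j/3$.

Suppose $\varrho\le\lambda_1+\varepsilon_j$ before the stage, as is true for $j=0$. Whether or not $\lambda_1\le\sigma-\varepsilon'$, after the stage we have $\varrho\le\lambda_1+\frac23\varepsilon_j+O(1/n)\le\lambda_1+\varepsilon_{j+1}$, except with probability $2^{-(J-j+10)}$. The total cost is $\sum_j(J-j+10)\,O(n\varepsilon_j^{-1/2}\log n)=O(n\varepsilon^{-1/2}\log n)$. $\square$

We turn to the convex phase. Let $\widetilde\lambda\in[-3,\lambda_1]$ be public, and define

$$g(x)=\tfrac12x^T(A-\widetilde\lambda I)x+b^Tx,\qquad\psi(x)=\min\{\tfrac12\widetilde\lambda t:\ \max(\alpha,x^Tx)\le t\le1\},$$

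with $\psi=+\infty$ outside the unit ball. Minimizing $F=g+\psi$ is the convex reformulation of [25], with the variable $t$ eliminated. For problem (c) we take $\widetilde\lambda=0$ and $\psi\equiv0$ instead. We run the accelerated proximal gradient method [17,21] as follows.

**Algorithm 1** Start from a public $x_0=z_0$ with $\psi(x_0)<\infty$. For $k=0,1,\dots$, with $\theta_k=2/(k+2)$:

1. Put $y_k=(1-\theta_k)x_k+\theta_kz_k$.
2. Form a public estimate $\widehat g_k$ of $\nabla g(y_k)$. Send the component along $y_k$ by unbiased rounding, with error at most $\zeta$. Send the orthogonal component by Lemma 5, and project the result onto $y_k^\perp$.
3. Put $x_{k+1}=\arg\min_x\{\widehat g_k^Tx+5|x-y_k|^2+\psi(x)\}$ and $z_{k+1}=x_k+(x_{k+1}-x_k)/\theta_k$.

**Lemma 7** *If $x^*$ minimizes $F$, then $\mathbb EF(x_K)-F(x^*)\le C|x_0-x^*|^2/K^2+CK\zeta^2$ for all $K\ge1$.*

*Proof* Let $\xi=\widehat g_k-\nabla g(y_k)$, and let $u$ be the component of $\nabla g(y_k)$ orthogonal to $y_k$. Then $\xi$ has conditional mean zero, and $|\xi|\le|u|/100+2\zeta$.

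The point $x_{k+1}$ is a multiple of $y_k-\widehat g_k/10$ by a factor in $[1/5,1]$. This is clear for $\psi\equiv0$. Otherwise it follows from the radial form of $\psi$, because $|y_k|\le3$, $|\widehat g_k|\le18$ and $\widetilde\lambda\le2$. Hence $|x_{k+1}-y_k|\ge(|u|-|\xi|)/50$, and so

$$|\xi|\le|x_{k+1}-y_k|+3\zeta. \tag{20}$$

Since $0\preceq\nabla^2g\preceq5I$, the optimality of $x_{k+1}$ in step 3 gives, for every $x$,

$$F(x_{k+1})\le F(x)+5|x-y_k|^2-5|x-x_{k+1}|^2+\xi^T(x-y_k)+|\xi|\,|x_{k+1}-y_k|-\tfrac52|x_{k+1}-y_k|^2 .$$

By (20), the last two terms sum to at most $2\zeta^2$. Take $x=(1-\theta_k)x_k+\theta_kx^*$, for which $\xi^T(x-y_k)$ has mean zero. With $\Gamma_k=\mathbb EF(x_k)-F(x^*)$ we get

$$\frac{\Gamma_{k+1}}{\theta_k^2}+5\,\mathbb E|z_{k+1}-x^*|^2\le\frac{(1-\theta_k)\Gamma_k}{\theta_k^2}+5\,\mathbb E|z_k-x^*|^2+\frac{2\zeta^2}{\theta_k^2}. \tag{21}$$

This telescopes, since $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. $\square$

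Combining Theorem 2 with Lemmas 5–7 gives the main result.

**Theorem 3** *There is an absolute constant $\varepsilon_0>0$ such that, in the range (1), the two-player public-coin communication complexities of problems (a), (b) and (c) are*

$$\Theta\Big(\frac{n\log n}{\sqrt\varepsilon}\Big),\qquad\Theta\Big(\frac n{\sqrt\varepsilon}\Big),\qquad\Theta\Big(n\sqrt\kappa\,\log\frac1\delta\Big),$$

*respectively. The implied constants are absolute.*

*Proof* Only the upper bounds remain.

For (b), take $\widetilde\lambda=0$ and run $O(\varepsilon^{-1/2})$ steps of Algorithm 1 from $0$. Lemma 7 and Markov's inequality give the claim.

For (c), start from $0$ and restart Algorithm 1 every $\lceil C\sqrt\kappa\rceil$ steps. Since $|x-x^*|^2\le2\kappa(f(x)-f^*)$, each run halves the expected gap, up to an additive $O(\sqrt\kappa\,\zeta^2)$. This term is negligible because $f(0)-f^*\ge|b|^2/4\ge1/(4n^2)$. So $O(\log(1/\delta))$ runs suffice. Each $y_k$ is a convex combination of the points $z_j$, so (21) gives $\mathbb E|y_k|^2=O(\kappa^2)$. Hence the norm bound in Lemma 5 holds throughout with probability $1-o(1)$.

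For (a), apply Lemma 6 with accuracy $\varepsilon/10$. Let $\widetilde\lambda$ be a public estimate of $\widetilde v^TA\widetilde v-\varepsilon/8$ with error at most $1/n$. Then $\widetilde\lambda\le\lambda_1$ and $\widetilde v^T(A-\widetilde\lambda I)\widetilde v\le\varepsilon/7$. We have $F\le f$ on the feasible set. So $O(\varepsilon^{-1/2})$ steps of Algorithm 1 give a point $x$ with $F(x)\le f^*+\varepsilon/2$, with probability at least $0.9$.

Let $t$ attain the minimum in $\psi(x)$. As in [25], we move along $\widetilde v$. The equation $|x+\tau\widetilde v|^2=t$ has roots $-2\le\tau_-\le0\le\tau_+\le2$. Both give feasible points, with

$$f(x+\tau\widetilde v)=F(x)+\tau\,\widetilde v^T\nabla g(x)+\tfrac12\tau^2\,\widetilde v^T(A-\widetilde\lambda I)\widetilde v .$$

For one of the roots the middle term is nonpositive, and then $f\le f^*+\varepsilon/2+2\varepsilon/7$. The players compare the two values up to $1/n$, using $O(\log n)$ bits, and output the better point. $\square$

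The counting bounds of [1,22] do not grow with $\kappa$. Theorem 3 settles the dependence on $\kappa$ asked about in [1], for two machines and quadratic objectives in the range (1). It also shows that nonconvexity of the trust region subproblem costs exactly a factor of order $\log n$ in this range, although the problem has a convex reformulation.

## 5 Conclusions

In the range (1), convexification by an eigenvector followed by Nesterov's method is optimal in total communication. Players who know their matrices completely, compute for free and interact without restriction cannot save more than a constant factor.

Two questions remain. First, we have not optimized the exponent $1/5$, and the proof does not reach $\varepsilon$ of order $n^{-2}$, where sending an entire matrix becomes competitive. Second, our lower bounds concern finding a near-optimal point. Whether estimating only the optimal value costs as many bits is not decided here.
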